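# A Short Proof of the Stopping Criteria for Value Iteration on Stochastic Games, with a Correction for Mean Payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Křetínský, Meggendorfer and Weininger gave two algorithms that equip value iteration on finite turn-based stochastic games with converging lower and upper bounds. They treat reachability, safety, total reward (with non-negative rewards and finite values), and mean payoff. We prove both algorithms correct and terminating for all four objectives, with one change for mean payoff. There, the iteration that recommends strategies runs on an equivalent game in which every action loops with probability at least 1/2. A four-state example shows that without a change both algorithms can run forever.

The proof consists of four short lemmas. Each examines the states at which some quantity is extremal, and this replaces the original analysis of paths and recurrent classes.

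**Index Terms.** Stochastic games, value iteration, stopping criteria

## I. Introduction

**Stochastic games (SG)** describe a random system steered by two opposing players. Markov decision processes (MDP) are the one-player case. The basic problem is to compute the *value*, the expected payoff under optimal play.

**Value iteration (VI)** approaches the value in the limit, but an iterate does not reveal its own error. A *stopping criterion* supplies lower and upper bounds that both converge to the value.

Křetínský, Meggendorfer and Weininger [1] gave such criteria for reachability, safety, total reward and mean payoff. In each round, they let VI recommend a strategy to each player. Their *global* algorithm solves the two induced MDPs. Their *local* algorithm performs a single update in each MDP and adjusts the bounds in its end components. Their main result [1, Thms. 2 and 3] states that both algorithms are correct and terminate.

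**Our contribution** is a short proof of this result, including a repair that its statement needs.

- For reachability, safety, and total reward with non-negative rewards and finite values, we prove the result for the algorithms of [1].
- For mean payoff, we show that both algorithms, as published, may fail to terminate (Example 1).
- We prove the mean-payoff result for every finite game, with no ergodicity assumption, once the recommendations are computed after the standard aperiodicity transformation. The updates of the bounds stay as they are.

These are the four objectives covered by the theorems of [1]. We do not treat the two further variants of total reward sketched in its discussion.

### A. Further Related Work

The algorithms and the notions of recommender, staying value and exit value are taken from [1]. That paper builds on end-component collapsing for MDP [2], [3] and on deflating for reachability games [4]. Later work implements the local algorithm [5], or designs other algorithms for reachability [6] and parity [7]. We know of no other proof of the result of [1].

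Our techniques have the following origins.

- Studying the states of largest error is classical [8, Thm. 10.19]. It appears in [4] and in [1, Lem. 3], and is called *maximality inheritance* in [6].
- Lemma 1 uses the first time at which a state attains its current estimate. Chatterjee, de Alfaro and Henzinger use such entry times to extract reachability strategies [9, Sec. 4.2].
- The aperiodicity transformation is due to Schweitzer [10]. In [1] it is applied only when approximating staying values. Its effect on VI is well understood for MDP [11], and [12] analyses it for unichain games.
- The central step of Lemma 2 adapts Ishikawa's argument for averaged nonexpansive maps [13].
- That VI on a periodic MDP can keep proposing suboptimal strategies is an old observation [14], [15]. Example 1 is an instance designed for the algorithms of [1].

## II. Preliminaries

Inequalities, maxima and minima between functions are pointwise. We set $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

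### A. Stochastic Systems and Objectives

An SG $G$ has a finite set $S$ of states, each owned by Maximizer or Minimizer. A state $s$ has a finite non-empty set of actions. Each action $a$ gives a distribution $\delta(s,a)$ on $S$, with support $\mathrm{Post}(s,a)$. For $f:S\to\mathbb R$ we put
$$f(s,a)=\sum_{t}\delta(s,a)(t)\,f(t).$$
The symbol $\mathrm{opt}$ means $\max$ at Maximizer states and $\min$ at Minimizer states.

Strategies are memoryless and deterministic, so there are finitely many. Fixing a Maximizer strategy $\sigma$ gives a minimizing MDP $G^\sigma$. Fixing a Minimizer strategy $\tau$ gives a maximizing MDP $G^\tau$. Fixing both gives a Markov chain. We write $V$ for the value of $G$, and $V^\sigma$, $V^\tau$, $V^{\sigma,\tau}$ for the values of the induced systems. Then
$$V^\sigma=\min_{\tau'}V^{\sigma,\tau'}\ \le\ V\ \le\ \max_{\sigma'}V^{\sigma',\tau}=V^\tau. \tag{1}$$
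A strategy is *optimal* if its MDP has value $V$.

The objectives and their standing assumptions are those of [1]:

- *Reachability* and *safety*: the probability of reaching, respectively avoiding, a set $F$ of absorbing states.
- *Total reward*: the expectation of $\sum_j r(s_j)$, where $r:S\to\mathbb R_{\ge0}$ and $V$ is finite.
- *Mean payoff*: the expectation of $\liminf_n\frac1n\sum_{j<n}r(s_j)$, where $r:S\to\mathbb R_{\ge0}$.

### B. Value Iteration and Fixpoints

Let $c=r$ for total reward and $c=0$ otherwise. The *fixpoint update* is
$$(\mathrm{Fix}\,f)(s)=c(s)+\mathrm{opt}_a\,f(s,a).$$
Its versions in $G^\sigma$ and $G^\tau$ satisfy $\mathrm{Fix}^\sigma\le\mathrm{Fix}\le\mathrm{Fix}^\tau$. All three are monotone and continuous, and commute with adding a constant.

VI starts from $x_0=\mathbf 1_F$ for reachability, from $x_0=\mathbf 1_{S\setminus F}$ for safety, and from $x_0=0$ otherwise. For mean payoff it iterates $x_i(s)=r(s)+\mathrm{opt}_a\,x_{i-1}(s,a)$. For the other objectives it iterates $x_i=\mathrm{Fix}\,x_{i-1}$.

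We rely on four classical facts.

- **(F1)** Both players have optimal strategies [16], [17], [18]. The value of an MDP is a fixpoint of its fixpoint update [8], [19].
- **(F2)** For reachability and total reward, $x_i$ increases to the value, also where the value is infinite [17], [20].
- **(F3)** In an MDP with mean payoff, $x_i-iV$ is bounded [21], [19, Sec. 9.4].
- **(F4)** For a stochastic matrix $P$, the limit $P^*=\lim_n\frac1n\sum_{j<n}P^j$ exists. It is the projection onto $\ker(I-P)$ along $\mathrm{im}(I-P)$, so $P^*P=P^*$. The mean payoff of the chain is $P^*r$ [19, Sec. 8.2, App. A].

For optimal $\sigma$ and $\tau$, (F1) gives $V=\mathrm{Fix}^\sigma V\le\mathrm{Fix}\,V\le\mathrm{Fix}^\tau V=V$. Hence $V=\mathrm{Fix}\,V$.

We often use the following *averaging principle* and its mirror image: if $f\le m$ on $\mathrm{Post}(s,a)$ and $f(s,a)\ge m$, then $f=m$ on $\mathrm{Post}(s,a)$.

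### C. Components and Exits

Let $E$ be a non-empty set of states of an MDP. An action $a$ at $s\in E$ is *internal* if $\mathrm{Post}(s,a)\subseteq E$. Otherwise $(s,a)$ is an *exit*. We call $E$ a *simple end component* (SEC) if $c=0$ on $E$, every state of $E$ has an internal action, and the internal actions make $E$ strongly connected. The union of two intersecting SECs is a SEC. Thus the maximal SECs (MSECs) are disjoint, and every SEC lies in one.

If the value $W$ of the MDP is finite, it is **constant on each SEC** $E$. Indeed, in a maximizing MDP we have $W(s)\ge W(s,a)$ for all actions. By averaging, the states where $W$ is least on $E$ are closed under internal actions, so they make up all of $E$. In a minimizing MDP, use the states where $W$ is greatest on $E$.

In particular, the MDP restricted to $E$ and its internal actions has a constant value, the *staying value* $\mathrm{stay}(E)$. The restriction only removes options from the player. So on $E$ we have $\mathrm{stay}(E)\le W$ in a maximizing MDP and $\mathrm{stay}(E)\ge W$ in a minimizing one.

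The *exit value* $\mathrm{exit}_f(E)$ is the maximum of $f(s,a)$ over the exits of $E$ in a maximizing MDP, and the minimum in a minimizing one.

## III. The Previous Approach

### A. The Two Algorithms

**The recommender.** An action $a$ is a *witness* at $s$ in round $i\ge1$ if it attains $\mathrm{opt}_b\,x_{i-1}(s,b)$. Start from any pair of strategies $\pi_0$. The pair $\pi_i=(\sigma_i,\tau_i)$ keeps the action $\pi_{i-1}(s)$ if it is a witness in round $i$, and otherwise takes any witness.

**Algorithm 1 (global).** Start from $L_0=0$ and $U_0=\infty$. In round $i$, set
$$L_i=\max(L_{i-1},V^{\sigma_i}),\qquad U_i=\min(U_{i-1},V^{\tau_i}).$$

**Algorithm 2 (local).** Start from $L_0=0$ and a finite $U_0\ge V$ (see the Appendix). Round $i$ has three steps.

1. Set $\hat L_i=\max(L_{i-1},\mathrm{Fix}^{\sigma_i}L_{i-1})$ and $\hat U_i=\min(U_{i-1},\mathrm{Fix}^{\tau_i}U_{i-1})$.
2. *Deflate.* On each MSEC $E$ of $G^{\tau_i}$, set $U_i=\min\big(\hat U_i,\max(\mathrm{stay}(E),\mathrm{exit}_{\hat U_i}(E))\big)$. Elsewhere set $U_i=\hat U_i$.
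3. *Inflate.* On each MSEC $E$ of $G^{\sigma_i}$, set $L_i=\max\big(\hat L_i,\min(\mathrm{stay}(E),\mathrm{exit}_{\hat L_i}(E))\big)$. Elsewhere set $L_i=\hat L_i$.

Given a state $s_0$ and a precision $\varepsilon$, both algorithms stop once $U_i(s_0)-L_i(s_0)\le\varepsilon$. We analyse the infinite sequences obtained by ignoring this test.

**Remark 1.** Three details of [1] need a comment.

- Its Lemma 1 prints $x_i(s,a)$ in the definition of a witness, while its proof works with $x_{i-1}(s,a)$. We follow the proof.
- Its pseudocode for Step 1 interchanges $\min$ and $\max$ and prints $i$ for $i-1$. We follow the description in its Section VI-A.
- For total reward, it deflates all maximal end components of $G^\tau$. Those containing a positive reward have infinite staying value and are left unchanged, and they do not occur when $\tau$ is optimal. Our proof covers this reading too. It uses only that deflated sets are SECs, and that all MSECs are deflated when $\tau$ is optimal.

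### B. Non-termination for Mean Payoff

**Example 1.** Maximizer owns four states $p,q,p',q'$, with rewards $4,0,1,1$.

- From $p$, one action leads to $q$. A *detour* action leads to $q$ or $p'$, each with probability $\frac12$.
- From $q$, one action leads to $p$. A detour action leads to $p$ or $q'$, each with probability $\frac12$.
- From $p'$ the play moves to $q$, and from $q'$ it moves to $p$.

A strategy with $k$ detours has a single recurrent class and mean payoff $(4+k/2)/(2+k/2)$. Hence $V=2$, and a strategy with a detour obtains at most $9/5$.

Put $y_i=x_i-2i$. Then $y_1=(2,-2,-1,-1)$, and one update takes each row of the following table to the other.

| $i\ge1$ | $y_i(p)$ | $y_i(q)$ | $y_i(p')$ | $y_i(q')$ |
|---|---|---|---|---|
| odd | $2$ | $-1-2^{1-i}$ | $-1$ | $\le0$ |
| even | $1-2^{1-i}$ | $0$ | $\le0$ | $1$ |

For odd $i$ we have $y_i(p')>y_i(q)$, so the detour is the only witness at $p$ in the next round. For even $i$ we have $y_i(q')>y_i(p)$, so the same holds at $q$. In round 1 all actions tie. Thus, if $\sigma_0$ contains a detour, so does every $\sigma_i$.

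In Algorithm 1 this gives $L_i\le9/5$ forever. The same holds in Algorithm 2: the fixpoint update only takes averages, and the only MSEC of $G^{\sigma_i}$ has staying value at most $9/5$. Since $U_i\ge2$, neither algorithm stops for $\varepsilon<1/5$. △

So Lemma 1 and Theorems 2 and 3 of [1] fail for mean payoff as stated. The repair removes the periodicity. The *lazy copy* of $G$ has the same states, actions and rewards, and the transitions
$$\tilde\delta(s,a)=\tfrac12\mathbf 1_{\{s\}}+\tfrac12\delta(s,a).$$
For each pair of strategies, this halves the matrix $I-P$, so by (F4) it leaves $P^*$ unchanged. The lazy copy therefore has the same mean-payoff value and the same optimal strategies as $G$.

**From now on, for mean payoff, the recommender runs on the lazy copy.**

## IV. Global: The Recommendations Become Optimal

Call a strategy *recurring* if it is recommended in infinitely many rounds. There are finitely many strategies, so from some round on every recommended strategy is recurring. It suffices to show that recurring strategies are optimal.

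### A. Monotone Iterates

Here the difficulty is that Maximizer might circle forever among actions that only look optimal. We rule this out by asking when the largest error first appeared.

**Lemma 1.** *For reachability, safety and total reward, every recurring strategy is optimal.*

*Proof.* Replacing $x_i$ by $1-x_i$ and swapping the players turns safety into reachability, with the same witnesses. So by (F2) we may assume that $x_i$ increases to $V$.

Let $\tau$ be recurring. Then $x_i=\mathrm{Fix}^\tau x_{i-1}$ infinitely often, so $V=\mathrm{Fix}^\tau V$. Since $V\ge x_0$, we get $V\ge(\mathrm{Fix}^\tau)^kx_0$ for all $k$. By (F2) for $G^\tau$, this gives $V\ge V^\tau$.

For Maximizer we show that $x_i\le V^{\sigma_i}$ in every round. Letting $i\to\infty$ along the occurrences of a recurring $\sigma$ then gives $V\le V^\sigma$.

Fix $i$, and put $\sigma=\sigma_i$ and $W=V^\sigma$. Suppose that $d=\max_s\,(x_i(s)-W(s))>0$. Let $j\le i$ be the first index such that $x_j(s)=W(s)+d$ for some state $s$. Then $j\ge1$, because $x_0\le W$. By monotonicity,
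$$x_j(s)=x_{j+1}(s)=\dots=x_i(s).$$
If Maximizer owns $s$, then $a=\sigma_j(s)$ is still a witness in every round $k$ with $j<k\le i$, because
$$c(s)+x_{k-1}(s,a)\ \ge\ c(s)+x_{j-1}(s,a)=x_j(s)=x_k(s).$$
So $a$ is kept, and $\sigma(s)=a$. Whoever owns $s$, we conclude that $x_j(s)=(\mathrm{Fix}^\sigma x_{j-1})(s)$. By the choice of $j$, we have $x_{j-1}<W+d$ at every state. Hence
$$x_j(s)<(\mathrm{Fix}^\sigma W)(s)+d=W(s)+d,$$
a contradiction. ∎

### B. Mean Payoff

In a lazy game, a state with the largest excess increment must have had almost that excess for many rounds. Since $x_i-iV$ is bounded, the excess has to vanish.

**Lemma 2.** *For mean payoff, with the recommender run on the lazy copy, every recurring strategy is optimal.*

*Proof.* All notation refers to the lazy copy. By monotonicity, $x_i$ lies between the $i$-th iterates of the two MDPs induced by optimal strategies. Both have value $V$, so $y_i=x_i-iV$ is bounded by (F3).

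It follows that $x_{i-1}(s,a)=(i-1)V(s,a)+O(1)$. Since $V(s)=\mathrm{opt}_a V(s,a)$, we obtain
$$V(s,\pi_i(s))=V(s)\qquad\text{for all $s$ and all large $i$.} \tag{2}$$

*The increments converge to $V$.* Put $e_i=x_i-x_{i-1}-V=y_i-y_{i-1}$ and $M_i=\max_s e_i(s)$. Take $a=\pi_{i+1}(s)$ at a Maximizer state and $a=\pi_i(s)$ at a Minimizer state. In both cases,
$$x_{i+1}(s)-x_i(s)\le x_i(s,a)-x_{i-1}(s,a).$$
Using (2) and then laziness, we get for large $i$
$$e_{i+1}(s)\ \le\ e_i(s,a)\ \le\ \tfrac12e_i(s)+\tfrac12M_i. \tag{3}$$
So the bounded sequence $M_i$ is eventually non-increasing and has a limit $M$.

Choose a state $s$ and an infinite set $J$ of rounds such that $e_i(s)=M_i$ for $i\in J$. By (3), for all large $j$,
$$2e_j(s)-M_{j-1}\ \le\ e_{j-1}(s)\ \le\ M_{j-1}.$$
Induction on $k$ now shows that $e_{i-k}(s)\to M$ along $J$, for every fixed $k\ge0$. Summing $k$ consecutive terms gives $y_i(s)-y_{i-k}(s)\to kM$ along $J$. Since $y$ is bounded and $k$ is arbitrary, $M=0$.

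Symmetrically, $\min_s e_i(s)\to0$. Hence $x_i-x_{i-1}\to V$.

*Optimality.* Let $\sigma$ be recurring, let $\tau$ be arbitrary, and let $P$ be the transition matrix of the pair. We have $V\le PV$: at Maximizer states by (2), and at Minimizer states because $V=\mathrm{Fix}\,V$. Therefore $V\le P^*V$.

Whenever $\sigma_i=\sigma$, we have $x_i\le r+Px_{i-1}$. Multiplying by $P^*$ gives $P^*(x_i-x_{i-1})\le P^*r$. In the limit,
$$V\le P^*V\le P^*r=V^{\sigma,\tau}.$$
As $\tau$ was arbitrary, $\sigma$ is optimal. For a recurring $\tau$, exchange the players and reverse these inequalities. ∎

### C. Correctness and Termination

**Theorem 1.** *Consider a finite SG with any of the four objectives of Section II-A. For mean payoff, let the recommender run on the lazy copy. Then Algorithm 1 satisfies $L_i\le V\le U_i$ for all $i$, and $L_i=V=U_i$ for all large $i$. In particular, it terminates for every $\varepsilon\ge0$.*

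*Proof.* The bounds hold by (1). By Lemmas 1 and 2, both $\sigma_i$ and $\tau_i$ are optimal for all large $i$. ∎

## V. Local: The Bounds Meet

Two things remain to be shown. Deflating and inflating must be sound even when the recommended strategies are bad. They must also leave no room for error when those strategies are optimal.

### A. Why Is Deflating Sound?

The value of the game need not be constant on a SEC of an induced MDP. It is enough to look at the states where it is largest.

**Lemma 3.** *For any Minimizer strategy $\tau$ and any SEC $E$ of $G^\tau$,*
$$V\le\max(\mathrm{stay}(E),\mathrm{exit}_V(E))\quad\text{on }E.$$
*For any Maximizer strategy $\sigma$ and any SEC $E$ of $G^\sigma$,*
$$V\ge\min(\mathrm{stay}(E),\mathrm{exit}_V(E))\quad\text{on }E.$$

*Proof.* Let $m=\max_E V$ and $X=\{s\in E: V(s)=m\}$. Assume $m>\mathrm{exit}_V(E)$, since otherwise we are done. Let $\sigma$ be optimal and put $\pi=(\sigma,\tau)$.

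For $s\in X$, the equation $V=\mathrm{Fix}^\sigma V$ and $c(s)=0$ give $V(s,\pi(s))\ge m$. So $\pi(s)$ is internal, and by averaging all its successors lie in $X$. The play from $s$ under $\pi$ therefore uses only internal actions, and
$$m=V^\sigma(s)\le V^{\sigma,\tau}(s)\le\mathrm{stay}(E).$$
For the second claim, take $m=\min_E V$ and an optimal $\tau$, and reverse the inequalities. ∎

### B. Why Is Deflating Enough?

This question concerns only MDP. We show that a function which neither update can lower is already at most the value.

**Lemma 4.** *Consider an MDP with finite value $W$, and let $f:S\to\mathbb R$.*

1. *If the MDP is maximizing, $f\le\mathrm{Fix}\,f$, and $f\le\max(\mathrm{stay}(E),\mathrm{exit}_f(E))$ on every MSEC $E$, then $f\le W$.*
2. *If the MDP is minimizing, $f\ge\mathrm{Fix}\,f$, and $f\ge\min(\mathrm{stay}(E),\mathrm{exit}_f(E))$ on every MSEC $E$, then $f\ge W$.*

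*Proof.* For the first claim, suppose $d=\max_s\,(f(s)-W(s))>0$. Let $X$ be the set of states attaining $d$. Put $m=\min_X W$ and $Y=\{s\in X: W(s)=m\}$.

Call an action $a$ at $s$ *tight* if $W(s)=m$ and $c(s)+f(s,a)\ge m+d$. For a tight action,
$$m+d\ \le\ c(s)+f(s,a)\ \le\ c(s)+W(s,a)+d\ \le\ m+d, \tag{4}$$
so equality holds throughout. Averaging applied to $f-W$ gives $\mathrm{Post}(s,a)\subseteq X$. Moreover, $c(s)+W(s,a)=m$, while $c\ge0$ and $W\ge m$ on $X$. Hence **a tight action has $c(s)=0$ and $\mathrm{Post}(s,a)\subseteq Y$.**

Every state of $Y$ has a tight action, because $f\le\mathrm{Fix}\,f$. Every MSEC $E$ that meets $Y$ has a tight exit. Indeed, $W=m$ on $E$ and $\mathrm{stay}(E)\le m$, while $f$ takes the value $m+d$ somewhere on $E$. The hypothesis thus forces $\mathrm{exit}_f(E)\ge m+d$.

Let $Z$ be the union of $Y$ and all MSECs that meet $Y$. Then $c=0$ on $Z$, and each state of $Z$ has an action with all successors in $Z$. Form the graph on $Z$ given by all such actions, and take a bottom strongly connected component $B$.

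The set $B$ is a SEC, so it lies in an MSEC $E$. Since $E$ meets $Z$ and MSECs are disjoint, $E$ meets $Y$, and so $E\subseteq Z$. The graph therefore contains the internal actions of $E$ and a tight exit of $E$. These give a path from $B$ to a state outside $E$, although $B$ is bottom. This is a contradiction.

For the second claim, take $d=\max_s\,(W(s)-f(s))$. Define $X$, $m$ and $Y$ as before, with $m$ still the minimum. Call an action tight if $W(s)=m$ and $c(s)+f(s,a)\le m-d$. Then (4) becomes
$$m-d\ \ge\ c(s)+f(s,a)\ \ge\ c(s)+W(s,a)-d\ \ge\ m-d,$$
with the same consequences. Tight actions and exits exist as before, now because $f\ge\mathrm{Fix}\,f$ and $\mathrm{stay}(E)\ge m$. The graph argument is unchanged. ∎

### C. Correctness and Termination

**Theorem 2.** *Consider a finite SG with any of the four objectives of Section II-A. For mean payoff, let the recommender run on the lazy copy. Then Algorithm 2 satisfies $L_i\le V\le U_i$ for all $i$, and both bounds converge to $V$. In particular, it terminates for every $\varepsilon>0$.*

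*Proof.* *Correctness.* If $U_{i-1}\ge V$, then $\mathrm{Fix}^{\tau_i}U_{i-1}\ge\mathrm{Fix}\,V=V$, so $\hat U_i\ge V$. Exit values are monotone in the function, so Lemma 3 gives $U_i\ge V$.

*Convergence.* The sequence $U_i$ decreases to a finite limit $U\ge V$. Take a recurring $\tau$. By Lemmas 1 and 2, the MDP $G^\tau$ has value $V$. In every round with $\tau_i=\tau$,
$$U_i\le\mathrm{Fix}^\tau U_{i-1},\qquad U_i\le\max(\mathrm{stay}(E),\mathrm{exit}_{U_{i-1}}(E))\ \text{ on each MSEC $E$ of $G^\tau$}.$$
Passing to the limit along these rounds shows that $U$ satisfies the hypotheses of Lemma 4(1) in $G^\tau$. Hence $U\le V$.

The lower bounds are handled in the same way, with a recurring $\sigma$ and the second parts of Lemmas 3 and 4. ∎

## VI. Discussion

### A. Relationship to the Original Proof

For the recommender, [1] first shows that the chosen actions eventually preserve the value. It then sums over return paths to track how recurrent classes can arise, analyses these classes for each objective, and treats transient states by splicing strategies and taking a limit. Lemmas 1 and 2 replace these steps. Only the opening comparison with two MDPs in Lemma 2 is borrowed from [1, App. A-C].

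For termination of Algorithm 2, [1] builds two auxiliary randomized strategies, compares the recurrent classes of their chains, and concludes by an absorption argument. Here one passage to the limit and Lemma 4 suffice. The graph step in that lemma is the familiar reason why collapsing maximal end components removes cyclic dependencies [2], [3].

For soundness, [1, Lem. 5] assumes that the value of the game is constant on the component. The components that the algorithm deflates need not have this property. Lemma 3 does not require it.

### B. Other Recommenders

The proof of Theorem 2 uses only that each player is recommended an optimal strategy infinitely often. The proof in [1] asks that eventually all recommendations be optimal.

Laziness enters only through (3). So the unmodified mean-payoff algorithms also terminate on every game in which $x_i-x_{i-1}\to V$.

## VII. Conclusion

Both stopping criteria of [1] follow from classical facts and four short extremal arguments. They hold for reachability, safety, and non-negative total reward with finite values. For mean payoff, they hold on all finite games once the recommender runs on the lazy copy, and they can fail without this change.

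## Appendix: An Initial Upper Bound

One may take $U_0=1$ for reachability and safety, and $U_0=\max r$ for mean payoff.

For total reward we use the standard estimate, as in [1, App. B]. Let $n=|S|$, and let $p$ be the least positive transition probability. Under a pair of optimal strategies the total reward is finite, so $r=0$ on all recurrent states. From any state, a recurrent state is reached within $n$ steps with probability at least $p^n$. The expected number of steps spent in transient states is therefore at most $np^{-n}$. Hence $U_0=np^{-n}\max r$ is an upper bound on $V$.
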